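\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathsf A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Psg}{\mathsf P_{\mathsf{sg}}}
\newcommand{\Psp}{\mathsf P_{\mathsf{spike}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{\textbf{The Limits of Benign Overfitting from KKT Conditions\\
in Leaky ReLU Networks with a Strong Signal}}
\author{Claude}
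\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that, on sub-Gaussian inputs labeled by the sign of one coordinate, every KKT point of the margin-maximization problem for a two-layer leaky ReLU network overfits benignly. They allow label noise up to $0.49\gamma^2$, where $\gamma$ is the leaky slope, and they need the signal to be weak enough that the data are nearly orthogonal. We show that without this cap on the signal, the noise rate that the KKT conditions tolerate is $(2+o(1))\gamma^3$ as $\gamma\to0$, and we locate it within a factor of two for every $\gamma$. Below the threshold, all KKT points overfit benignly, however strong the signal and however wide the network. Above it, the same model contains distributions on which an attracting local margin maximizer disagrees with the Bayes classifier on almost all inputs. If a second coordinate is also strong, no positive noise rate is tolerated, even by global margin maximizers. The linear max-margin classifier overfits benignly in all of these examples.
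\end{abstract}

\section{Introduction}

A classifier overfits benignly if it fits noisy training labels exactly and still has nearly optimal test error. Gradient flow on a homogeneous network converges in direction to a Karush--Kuhn--Tucker (KKT) point of a margin-maximization problem \cite{LL20,JT20}. One can therefore prove benign overfitting for all initializations at once by proving it for all KKT points. Frei, Vardi, Bartlett and Srebro \cite{FVBS23} did so for two-layer leaky ReLU networks of any width. In their sub-Gaussian model the input has independent coordinates, and the label is the sign of the first coordinate, flipped with probability $\eta\le0.49\gamma^2$.

Their argument needs nearly orthogonal training data, and this places an \emph{upper} bound on the variance of the informative coordinate. It is natural to regard that bound as technical. A stronger signal should make learning easier, and strong signals have since been allowed in several related results \cite{KGMMN24,HVZ25,TCFB25,Has25}.

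We show that the bound cannot be dropped, and we find the price of dropping it. We keep the network and the family of distributions of \cite{FVBS23}. Let
\begin{equation}\label{eq:r}
r=\frac{\eta}{1-\eta},\qquad
r_-(\gamma)=\frac{2\gamma^3}{(1+\gamma^2)(1+3\gamma)},\qquad
r_+(\gamma)=\frac{2\gamma^3}{(1+\gamma^2)(1+\gamma)}.
\end{equation}
The ratio $r_+/r_-$ is always less than $2$, and it tends to $1$ as $\gamma\to0$.

\begin{enumerate}
\item If $r<r_-(\gamma)$, every KKT point overfits benignly with no upper bound on the signal (Theorem~\ref{thm:benign}). When the other coordinates are isotropic, the dimension only has to grow faster than the sample size.
\item If $r>r_+(\gamma)$, there is a distribution on which a strict local margin maximizer has test error arbitrarily close to $1-\eta$, the largest possible value (Theorem~\ref{thm:one}). Gradient flow converges to it from an open set of initializations. For every $\gamma$, this happens at noise rates that \cite{FVBS23} permits.
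\item If one irrelevant coordinate also has large variance, then for every $\gamma$ and every $\eta\in(0,1/2)$ there is a distribution on which all \emph{global} margin maximizers of large width have test error arbitrarily close to $1-\eta$ (Theorem~\ref{thm:two}).
\end{enumerate}
On both families of examples, the error of the linear max-margin classifier tends to $\eta$. Thus the parallel that \cite{FVBS23} draws between linear classifiers and leaky ReLU networks depends on near-orthogonality.

Our proofs do not reduce the network to a linear classifier. For the positive result, we show that a bad KKT point contains two neurons with the same output sign and opposite orientations, and that their stationarity equations are incompatible at low noise. The construction behind the second result is designed to make this comparison nearly tight.

\subsection*{Related work}

\paragraph{Benign overfitting.}
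Trajectory analyses of two-layer networks on nearly orthogonal mixtures appear in \cite{FCB22,XG23}. Two works go beyond near-orthogonality for leaky ReLU networks. Karhadkar et al.\ \cite{KGMMN24} treat approximate margin maximizers in dimension $\Omega(n)$ and, for hinge-loss training, tolerate noise $O(\gamma^2)$. Their informative coordinate has constant magnitude. Theorem~\ref{thm:one} shows that a $\gamma^2$ guarantee for KKT points cannot hold for general marginals. Hashimoto \cite{Has25} allows strong signals for gradient descent from small initialization, on mixtures without label noise. For linear classifiers, strong signals with label noise are analyzed in \cite{HVZ25,TCFB25}.

Shamir \cite{Sha22} studies linear predictors on inputs with a few strong coordinates and a high-dimensional remainder. He shows that the max-margin classifier asymptotically minimizes a squared hinge loss on the strong coordinates. Adapting an example of Long and Servedio \cite{LS10} with dependent coordinates, he also shows that it can fail. Our examples have this shape, and Proposition~\ref{prop:linear} and the first step of the proof of Theorem~\ref{thm:two} use his reduction. Kornowski et al.\ \cite{KYS23} exhibit catastrophic overfitting for bias-free ReLU networks with a constant target. In our examples the target is a homogeneous halfspace, which the network represents exactly.

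\paragraph{Implicit bias.}
On nearly orthogonal data, KKT points of leaky ReLU networks have linear decision boundaries and solve a convex problem \cite{FVBSH23}. We also fix activation patterns to obtain a convex problem. In general, KKT points need not maximize the margin \cite{VSS22,LLWA21}. Theorem~\ref{thm:two} uses the known fact that the odd part of a bias-free two-layer network is linear \cite{BJKK19,LLWA21,ZSL25}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $z_+=\max(z,0)$, and $a\wedge b=\min(a,b)$. The $l$-th coordinate of $x$ is $[x]_l$. The average over training examples is $\hE=\frac1n\sum_{i=1}^n$, and $\hE[\,\cdot\,;I]$ restricts the sum to $i\in I$. For neurons we use $\A=\frac2m\sum_{j=1}^m$ in the same way. The \emph{mass} of a set of neurons is $2/m$ times its size, so the total mass is $2$.

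\paragraph{The setting.}
In the model $\Psg$ of \cite{FVBS23}, $x=\Sigma^{1/2}z$ with $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The coordinates of $z$ are independent, with mean zero, unit variance and sub-Gaussian norm at most $\sigma_z$. Also, $\P(|[z]_1|\le t)\le\beta t$ for all $t\ge0$. The label is $\sign([x]_1)$, flipped independently with probability $\eta\in(0,1/2)$. We write $\Sigma_{2:d}=\mathrm{diag}(\lambda_2,\dots,\lambda_d)$. The test error of a function $f$ is
\begin{equation}\label{eq:err}
\err(f)=\P\big(y\neq\sign f(x)\big)=\eta+(1-2\eta)\,\P\big(\sign f(x)\ne\sign [x]_1\big)\in[\eta,1-\eta].
\end{equation}
The network is
\[
f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \phi(h)=\max(h,\gamma h),\quad\gamma\in(0,1).
\]
Here $m$ is even, half of the neurons are \emph{positive} ($a_j=1$), and half are \emph{negative} ($a_j=-1$). Given $n$ i.i.d.\ examples, the margin-maximization problem is
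\begin{equation}\label{eq:mm}
\min_W\|W\|_F^2\quad\text{subject to}\quad y_if(x_i;W)\ge1\ \text{ for all }i.
\end{equation}
Every feasible point interpolates the training labels. KKT points are defined through the Clarke subdifferential, so $\partial\phi(h)$ is $\{1\}$ for $h>0$, $\{\gamma\}$ for $h<0$, and $[\gamma,1]$ for $h=0$. We abbreviate $\err(f(\cdot;W))$ to $\err(W)$.

Corollary~4.4 of \cite{FVBS23} assumes that $\eta\le0.49\gamma^2$, that $n\ge C\log(6/\delta)$, that $\Sigma_{2:d}$ has stable rank at least $C\log(6n/\delta)$, and that
\begin{equation}\tag{SG3}\label{eq:sg3}
\tr(\Sigma)\big/\sqrt{\tr(\Sigma^2)}\ \ge\ Cn\log(6n^2/\delta).
\end{equation}
It concludes that, with probability at least $1-9\delta$, all KKT points have error $\eta+o(1)$ when $\tr(\Sigma_{2:d}^2)/\lambda_1^2\to0$. Condition \eqref{eq:sg3} forces $\lambda_1\ll\tr(\Sigma)/n$. We informally call a coordinate \emph{strong} if its variance is at least of order $\tr(\Sigma)/n$.

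Let $\ell$ be the exponential or logistic loss. Gradient flow always refers to the loss $\cL(W)=\sum_i\ell(y_if(x_i;W))$.

\begin{theorem}[\cite{LL20,JT20}]\label{thm:gf}
Along gradient flow, $\frac{d}{dt}\cL(W)=-\|\dot W\|_F^2$ for almost all $t$. If $\cL(W(t_0))<\ell(0)$, then $\ell^{-1}(\cL(W(t)))/\|W(t)\|_F$ is nondecreasing for $t\ge t_0$, and $W(t)$ converges in direction to a KKT point of \eqref{eq:mm}.
\end{theorem}

\section{Properties of KKT Points with a Strong Coordinate}

We separate the first $k\in\{1,2\}$ coordinates from the rest by writing
\begin{equation}\label{eq:split}
x=\Big(\sqrt{\kappa_1D/n}\,[u]_1,\ \dots,\ \sqrt{\kappa_kD/n}\,[u]_k,\ \xi\Big),\qquad D=\E\|\xi\|^2 .
\end{equation}
Let $G$ be the $n\times n$ matrix with entries $\langle\xi_i,\xi_{i'}\rangle/D$. Define the \emph{slope} $b_j\in\R^k$ of neuron $j$ and its remainder $v_j$ by $\frac{\sqrt m}2\langle w_j,x\rangle=\langle b_j,u\rangle+\langle v_j,\xi\rangle$. Then
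\begin{equation}\label{eq:N}
f(x;W)=\A\big[a_j\phi(\langle b_j,u\rangle+\langle v_j,\xi\rangle)\big],\qquad
N(W):=\frac D{2n}\|W\|_F^2=\A\Big[\sum_{l\le k}\frac{[b_j]_l^2}{\kappa_l}+\frac Dn\|v_j\|^2\Big].
\end{equation}
On test points the network will be close to $g(u)=\A[a_j\phi(\langle b_j,u\rangle)]$, because
\begin{equation}\label{eq:fg}
|f(x;W)-g(u)|\le\A|\langle v_j,\xi\rangle|.
\end{equation}
In the rest of this section $k=1$, $\kappa=\kappa_1$, and all $u_i\neq0$. We write $h_{ij}=b_ju_i+\langle v_j,\xi_i\rangle$ for the preactivations.

\begin{lemma}\label{lem:kkt}
Suppose $\|G-I\|\le\eps\le1/2$, and let $W$ be a KKT point of \eqref{eq:mm}. There are $s_{ij}\in\partial\phi(h_{ij})$ and $t_i\ge0$, with $t_i=0$ unless $y_if(x_i;W)=1$, such that the numbers $q_{ij}=t_is_{ij}$ satisfy
\[
a_jb_j=\kappa\,\hE[q_{ij}y_iu_i],\qquad v_j=\frac{a_j}D\sum_iq_{ij}y_i\xi_i,\qquad h_{ij}=b_ju_i+a_jy_iq_{ij}+e_{ij}.
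\]
Moreover, $\hE\,t_i^2\le\gamma^{-4}$, and $\hE\,e_{ij}^2\le\eps^2\gamma^{-4}$ for every $j$.
\end{lemma}

Let $\cC_+$ and $\cC_-$ be the clean examples ($y_iu_i>0$) with $u_i>0$ and $u_i<0$, respectively. Define the noisy sets $\cN_+$ and $\cN_-$ likewise, again by the sign of $u_i$. The next proposition says that, at low noise, $g$ has the correct sign on both half-lines.

\begin{proposition}\label{prop:sign}
Suppose $r<r_-(\gamma)$, and let $\mu_0>0$. There are $\eps,c>0$, depending only on $\gamma,\eta,\mu_0$, with the following property. Assume that $\|G-I\|\le\eps$, that $\hE\,u_i^2\le2$, and that for some $\mu\ge\mu_0$,
\[
\big|\hE[|u_i|;\cC_\pm]-(1-\eta)\mu\big|\le\eps,\qquad \big|\hE[|u_i|;\cN_\pm]-\eta\mu\big|\le\eps .
\]
Then, for every $\kappa>0$ and every even $m$, each KKT point satisfies $g(1)\ge c(1\wedge\kappa)$ and $g(-1)\le-c(1\wedge\kappa)$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:sign}. For the converse, we solve the equations of Lemma~\ref{lem:kkt} at the population level with $G=I$.

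\begin{definition}\label{def:template}
Let $u$ be finitely supported, and let $y$ be $\sign(u)$ flipped with probability $\eta$. Consider finitely many neuron types $\tau$ with signs $a_\tau$, slopes $b_\tau$ and masses $\nu_\tau>0$, where each sign has total mass $1$. For each value of $(u,y)$, consider a multiplier $t\ge0$ and numbers $s_\tau\in\{\gamma,1\}$, and put $h_\tau=b_\tau u+a_\tau y\,t s_\tau$. These data form a \emph{template} for $(u,\eta,\kappa)$ if:
\begin{enumerate}[label=(T\arabic*)]
\item $s_\tau\in\partial\phi(h_\tau)$, and $h_\tau\neq0$ whenever $a_\tau y=1$;
\item $y\sum_\tau\nu_\tau a_\tau\phi(h_\tau)\ge1$, with equality if $t>0$;
\item $a_\tau b_\tau=\kappa\,\E[t s_\tau yu]$ for every $\tau$.
\end{enumerate}
The \emph{prediction} of the template is $g_0(u)=\sum_\tau\nu_\tau a_\tau\phi(b_\tau u)$.
\end{definition}

\begin{proposition}\label{prop:template}
Suppose $r_+(\gamma)<r<1$, and let $\eps>0$. There are a mean-zero variable $u$ taking five nonzero values, a number $\kappa>0$, and a template for $(u,\eta,\kappa)$, such that $\P(u=1)\ge1-\eps$ and $g_0(1)<0$.
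\end{proposition}

The proof is in Appendix~\ref{app:template}.

\section{Benign Overfitting Below the Threshold}

For a failure probability $\delta\in(0,1/2)$ and a large constant $C$, we assume:
\begin{enumerate}[label=(A\arabic*)]
\item $n\ge C\log(1/\delta)$.
\item $\tr(\Sigma_{2:d})\ge Cn\lambda_2$.
\end{enumerate}
Neither assumption involves $\lambda_1$. Up to the value of $C$, both follow from the assumptions of \cite{FVBS23}.

\begin{theorem}\label{thm:benign}
Suppose $r<r_-(\gamma)$. There are $C,C'$, depending only on $\gamma,\eta,\sigma_z,\beta$, such that under (A1) and (A2) the following holds with probability at least $1-\delta$ over $\Psg^n$. For every even $m$, every KKT point $W$ of \eqref{eq:mm} classifies all training examples correctly and satisfies
\[
\eta\le\err(W)\le\eta+C'\,\frac{\sqrt{\tr(\Sigma_{2:d}^2)/n}+\lambda_2}{\lambda_1\wedge\big(\tr(\Sigma_{2:d})/n\big)} .
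\]
Gradient flow converges in direction to such a point from every initialization.
\end{theorem}

The proof is in Appendix~\ref{app:benign}. The bound is nonincreasing in $\lambda_1$. For example, take $\Sigma=\mathrm{diag}(d^\rho,1,\dots,1)$. The excess error is then
\[
O\Big(d^{1/2-\rho}/\sqrt n+\sqrt{n/d}\Big),
\]
which vanishes for every $\rho\ge1/2$ as $n\to\infty$ and $d/n\to\infty$. For this covariance, \cite[Corollary~4.5]{FVBS23} requires $\rho\in(1/2,1)$ and $d=\tilde\Omega(n^{1/(1-\rho)})$, but tolerates more noise. We next show that this loss in noise tolerance is unavoidable over $\Psg$.

\section{Catastrophic Overfitting Above the Threshold}

Let $u\in\R^k$ be finitely supported, with independent mean-zero coordinates that never vanish. We write $\Psp(u,\kappa_1,\dots,\kappa_k)$ for the distribution \eqref{eq:split} with an independent $\xi\sim\mathsf N(0,I_{d-k})$ and labels as before. Thus $D=d-k$, and $\lambda_l=\kappa_l\E[u]_l^2\cdot D/n$ for $l\le k$. In our examples the eigenvalues are in decreasing order once $d/n$ is large. They are then instances of $\Psg$, with $\sigma_z$ and $\beta$ independent of $n$, $d$ and $m$. The proofs for this section are in Appendices~\ref{app:one} and~\ref{app:two}.

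\begin{theorem}\label{thm:one}
Let $\gamma\in(0,1)$, let $\eta<1/2$ satisfy $r>r_+(\gamma)$, and let $\eps>0$. There are a five-valued variable $u$ and constants $\kappa,m_0$ such that the following holds for $\Psp(u,\kappa)$. If $n\to\infty$, $d/n^2\to\infty$ and $m\ge m_0$, then with probability tending to one, \eqref{eq:mm} has a KKT point $W^*$ that is a strict local minimizer and satisfies
\[
\err(W^*)\ge1-\eta-\eps .
\]
Gradient flow converges in direction to $W^*$ from a nonempty open set of initializations.
\end{theorem}

Here (A1) and (A2) hold, and the fraction in Theorem~\ref{thm:benign} is $O(\sqrt{n/d})$. So the best constant that can replace $r_-(\gamma)$ in that theorem lies in $[r_-(\gamma),r_+(\gamma)]$. The example also shows that the right side of \eqref{eq:sg3} has the correct order in $n$, up to its logarithm.

\begin{corollary}\label{cor:sg3}
For every $\gamma\in(0,1)$, Corollary~4.4 of \cite{FVBS23} becomes false if the right side of \eqref{eq:sg3} is replaced by a quantity that is $o(n)$. It also becomes false if \eqref{eq:sg3} is imposed on $\Sigma_{2:d}$ in place of $\Sigma$.
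\end{corollary}

When the signal is strong, the bound of Theorem~\ref{thm:benign} vanishes only if $n\lambda_2/\tr(\Sigma_{2:d})\to0$. If this ratio is merely bounded, then neither low noise nor global optimality gives a guarantee.

\begin{theorem}\label{thm:two}
Let $\gamma\in(0,1)$, $\eta\in(0,1/2)$ and $\eps>0$. There are a random vector $u\in\R^2$, with $[u]_1$ symmetric, and positive constants $\kappa_0,\kappa_2,m_0,c$ such that the following holds for $\Psp(u,\kappa_1,\kappa_2)$. If $n\to\infty$, $d/n\to\infty$, $\kappa_1\ge\kappa_0$ and $m\ge m_0$, then with probability tending to one, every global minimizer $W$ of \eqref{eq:mm} satisfies
\[
\err(W)\ge1-\eta-\eps .
\]
So does every feasible point whose objective is within a factor $1+c$ of the optimum. Gradient flow converges in direction to such a point from a nonempty open set of initializations.
\end{theorem}

The classes in Theorem~\ref{thm:two} are balanced, and $\kappa_1$ may grow with $n$ at any rate. The network learns the reverse of the Bayes classifier even when the informative coordinate carries almost all of the variance. Linear classifiers do not share either failure.

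\begin{proposition}\label{prop:linear}
In the settings of Theorems~\ref{thm:one} and~\ref{thm:two}, the linear max-margin classifier exists with probability tending to one, and its test error tends to $\eta$ in probability.
\end{proposition}

\section{Proof intuition}

We explain informally where $2\gamma^3$ comes from. Take $G=I$ and suppose that $g$ is close to zero. Example $i$ moves the preactivation of neuron $j$ by $t_is_{ij}$, and hence moves its output by about $t_is_{ij}^2$. If the neurons active on this example have mass $\nu$, then reaching margin one requires $t_i\approx1/\omega(\nu)$, where
\begin{equation}\label{eq:omega}
\omega(\nu)=\nu+\gamma^2(2-\nu)=2\gamma^2+(1-\gamma^2)\nu .
\end{equation}
On nearly orthogonal data, exactly half of the neurons are active on each example \cite{FVBSH23}. A strong coordinate allows a neuron to be inactive on an entire half-line.

Suppose that almost all negative neurons are inactive on $u>0$. A noisy example there must be fitted through the leak, so its multiplier is about $1/(2\gamma^2)$. A clean example there is fitted by the positive neurons, with multiplier about $1$. Now consider one of the few remaining negative neurons, which is active on the noisy examples and inactive on the clean ones. In its stationarity equation, the noisy examples have weight about $\eta/(2\gamma^2)$ and the clean ones have weight about $\gamma$. It can therefore point the wrong way once $\eta\gtrsim2\gamma^3$.

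These few neurons decide the prediction only if the rest of the network cancels. We arrange this with a rare and very negative value of $u$, whose noisy labels keep $g(-1)$ near zero.

Theorem~\ref{thm:two} has a different source. Rare large inputs with noisy labels force the linear part of $g$ to be small, so $g$ is nearly even. The network still lowers its norm by fitting the points $(\pm1,1)$, and evenness then gives it the wrong sign along the rays through $(\pm1,-1)$. We put most of the probability on those rays, so close to the origin that the mistake barely affects the norm.

\section{Discussion}

Without near-orthogonality, the noise that the KKT conditions tolerate over $\Psg$ depends on the number of strong coordinates. It is $(2+o(1))\gamma^3$ with one and zero with two.

Several questions remain. For fixed $\gamma$, our thresholds differ by the factor $(1+3\gamma)/(1+\gamma)$. Our bad marginals depend on $\gamma$ and $\eta$ and have atoms at very different scales, so a particular marginal such as the Gaussian may tolerate more noise. Finally, our examples rule out guarantees that hold for every initialization, but they do not determine which KKT point a standard random initialization selects.

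\appendix

\section{Proofs of Lemma~\ref{lem:kkt} and Proposition~\ref{prop:sign}}\label{app:sign}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Use the objective $N(W)/2$, and call the multipliers $t_i/n$. Stationarity in $b_j$ and $v_j$ gives the first two identities. The third follows, with $e_{ij}=a_j\sum_{i'}(G-I)_{ii'}y_{i'}q_{i'j}$.

Since $s_{ij}h_{ij}=\phi(h_{ij})$, stationarity and complementary slackness give
\[
N(W)=\hE[t_iy_if(x_i;W)]=\hE\,t_i.
\]
Also $\frac Dn\|v_j\|^2\ge\frac12\hE\,q_{ij}^2\ge\frac{\gamma^2}2\hE\,t_i^2$, so $N(W)\ge\gamma^2\hE\,t_i^2$. By Cauchy--Schwarz, $\hE\,t_i^2\le\gamma^{-4}$. Finally, $\hE\,e_{ij}^2\le\eps^2\hE\,q_{ij}^2\le\eps^2\gamma^{-4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Throughout, $O(\cdot)$ hides factors that depend only on $\gamma$, and $\eps$ is small in terms of $\gamma,\eta,\mu_0$. Put $\bar e_i=\A|e_{ij}|$. By Lemma~\ref{lem:kkt} and Cauchy--Schwarz,
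\begin{equation}\label{eq:small}
\hE|e_{ij}u_i|=O(\eps)\ \text{ for every }j,\qquad \hE[\bar e_i|u_i|]=O(\eps).
\end{equation}
Let $F_+=g(1)$, $F_-=-g(-1)$, $P=\A[a_jb_j;\,b_j>0]$ and $Q=\A[a_jb_j;\,b_j<0]$. Then
\begin{equation}\label{eq:PQ}
F_+=P+\gamma Q,\qquad F_-=Q+\gamma P,\qquad F_+=(1-\gamma^2)P+\gamma F_- .
\end{equation}

\paragraph{Step 1: the contribution of one neuron.}
Let $\psi_{ij}=a_jy_i\big(\phi(h_{ij})-\phi(b_ju_i)\big)$. Feasibility and complementary slackness give
\begin{equation}\label{eq:gain}
\A\,\psi_{ij}\ge1-y_ig(u_i),\quad\text{with equality if }t_i>0 .
\end{equation}
The slopes of $\phi$ lie in $[\gamma,1]$, so
\begin{equation}\label{eq:generic}
\gamma t_i\le q_{ij}\le t_i,\qquad \gamma q_{ij}-|e_{ij}|\le\psi_{ij}\le q_{ij}+|e_{ij}| .
\end{equation}
We need two refinements.
\begin{enumerate}[label=(\alph*)]
\item If $a_jy_i=-1$ and $b_ju_i\le0$, then $q_{ij}\le\gamma t_i+|e_{ij}|$ and $\psi_{ij}\le\gamma^2t_i+2|e_{ij}|$.
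\item If $a_jy_i=1$ and $b_ju_i\ge0$, then $\psi_{ij}\ge t_i-2|e_{ij}|/\gamma$.
\end{enumerate}
In case (a), $h_{ij}\le-q_{ij}+|e_{ij}|$. So either $h_{ij}<0$ and $q_{ij}=\gamma t_i$, or $q_{ij}\le|e_{ij}|$. Moreover $\psi_{ij}\le\gamma q_{ij}+|e_{ij}|$, since $\phi$ has slope $\gamma$ to the left of $b_ju_i$. In case (b), $h_{ij}\ge q_{ij}-|e_{ij}|$. So either $q_{ij}=t_i$, or $\gamma t_i\le q_{ij}\le|e_{ij}|$. Either way $q_{ij}\ge t_i-|e_{ij}|/\gamma$, and $\psi_{ij}\ge q_{ij}-|e_{ij}|$.

\paragraph{Step 2: one half-line is classified correctly.}
Let $F=\max(F_+,F_-,0)$. By \eqref{eq:gain} and \eqref{eq:generic},
\[
\A\,q_{ij}\ge1-F|u_i|-\bar e_i\ \text{ for clean }i,\qquad
\A\,q_{ij}\le(1+F|u_i|+\bar e_i)/\gamma\ \text{ for noisy }i.
\]
The second bound is trivial if $t_i=0$. Apply $\A$ to the stationarity equations to get
\[
\frac{P+Q}\kappa=\hE[y_iu_i\,\A q_{ij}]\ge2\mu\Big(1-\eta-\frac\eta\gamma\Big)-\frac{2F}\gamma-O(\eps).
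\]
We have $P+Q=(F_++F_-)/(1+\gamma)\le2F$. Also $1-\eta-\eta/\gamma>0$, because $r<r_-<\gamma$. Hence $F\ge c_1(1\wedge\kappa)$ for some $c_1=c_1(\gamma,\eta,\mu_0)>0$.

Negating all of $x_i,y_i,a_j,w_j$ preserves the hypotheses and the KKT conditions, and exchanges $F_+$ with $F_-$. We may thus assume $F_-=F>0$. If $P\ge0$, then $F_+\ge\gamma F$ by \eqref{eq:PQ}, and we are done. We are also done if $F_+>\eps$. It remains to rule out
\[
P<0,\qquad F_+\le\eps,\qquad F_->0 .
\]

\paragraph{Step 3: comparing two negative neurons.}
Since $P<0$, some negative neuron $j_1$ has $b_{j_1}>0$. Since $Q=F_--\gamma P>0$, some negative neuron has negative slope. Let $j_2$ be a negative neuron with the smallest slope. Put
\[
T(I)=\hE[t_i|u_i|;I],\qquad\cK=\{i\in\cN_-:\ t_i>0,\ h_{ij_2}\le0\}.
\]
Stationarity gives $\hE[q_{ij_1}y_iu_i]<0<\hE[q_{ij_2}y_iu_i]$. For $j_1$, apply (a) on $\cN_-$. For $j_2$, apply (a) on $\cC_+$, and note that $q_{ij_2}=t_i$ on $\cN_-\setminus\cK$. Using \eqref{eq:generic} on the other sets, together with \eqref{eq:small}, we obtain
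\begin{align*}
\gamma T(\cC_+)+\gamma T(\cC_-)-T(\cN_+)-\gamma T(\cN_-)&\le O(\eps),\\
\gamma T(\cC_+)+T(\cC_-)-\gamma T(\cN_+)-T(\cN_-)+(1-\gamma)T(\cK)&\ge-O(\eps).
\end{align*}
Subtract $\gamma$ times the second line from the first, and divide by $1-\gamma$. The terms $T(\cC_-)$ and $T(\cN_-)$ cancel, leaving
\begin{equation}\label{eq:key}
\gamma T(\cC_+)\le(1+\gamma)T(\cN_+)+\gamma T(\cK)+O(\eps).
\end{equation}

\paragraph{Step 4: bounding the three terms.}
Let $\alpha$ be the mass of the negative neurons with $b_j\ge0$, and recall $\omega$ from \eqref{eq:omega}.

For $i\in\cC_+$, apply (a) to the negative neurons with $b_j<0$, and \eqref{eq:generic} to the others. By \eqref{eq:gain},
\[
1-\eps u_i\le\omega(1+\alpha)\,t_i+2\bar e_i.
\]
For $i\in\cN_+$ with $t_i>0$, apply (b) to the negative neurons with $b_j\ge0$, and \eqref{eq:generic} to the others. The equality in \eqref{eq:gain} gives
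\[
\omega(\alpha)\,t_i\le1+\eps u_i+2\bar e_i/\gamma.
\]
For $i\in\cK$ we have $u_i<0$, $y_i=1$ and $f(x_i;W)=1$. We bound the output of each neuron.
\begin{itemize}
\item A positive neuron has $\phi(h_{ij})\ge\gamma h_{ij}\ge-\gamma(b_j)_+|u_i|+\gamma^2t_i-|e_{ij}|$.
\item A negative neuron with $b_j\ge0$ has $-\phi(h_{ij})\ge\gamma b_j|u_i|+\gamma^2t_i-|e_{ij}|$.
\item A negative neuron with $b_j<0$ has $-\phi(h_{ij})\ge-|e_{ij}|-|e_{ij_2}|$. This is clear if $h_{ij}\le0$. Otherwise $q_{ij}=t_i\ge q_{ij_2}$ and $b_ju_i\le b_{j_2}u_i$, so $h_{ij}\le h_{ij_2}+e_{ij}-e_{ij_2}\le|e_{ij}|+|e_{ij_2}|$.
\end{itemize}
Summing, and using $P<0$,
\[
1\ge-\gamma P|u_i|+\gamma^2(1+\alpha)t_i-\bar e_i-|e_{ij_2}|\ge\gamma^2(1+\alpha)t_i-\bar e_i-|e_{ij_2}|.
\]
Multiply these three bounds by $|u_i|$ and average. Since $\cK\subseteq\cN_-$,
\[
T(\cC_+)\ge\frac{(1-\eta)\mu}{\omega(1+\alpha)}-O(\eps),\qquad
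T(\cN_+)\le\frac{\eta\mu}{\omega(\alpha)}+O(\eps),\qquad
T(\cK)\le\frac{\eta\mu}{\gamma^2(1+\alpha)}+O(\eps).
\]
We have $\omega(1+\alpha)/\omega(\alpha)\le(1+\gamma^2)/(2\gamma^2)$ and $\omega(1+\alpha)\le(1+\gamma^2)(1+\alpha)$. Substituting into \eqref{eq:key} gives
\[
\gamma\le r(1+\gamma^2)\Big(\frac{1+\gamma}{2\gamma^2}+\frac1\gamma\Big)+O(\eps/\mu_0)=\gamma\,\frac r{r_-(\gamma)}+O(\eps/\mu_0).
\]
This is false for small $\eps$. The proposition follows with $c=(\gamma c_1)\wedge\eps$.
\end{proof}

\section{Proof of Proposition~\ref{prop:template}}\label{app:template}

We first prescribe the neurons and their activation patterns. Stationarity then becomes a linear system for the law of $u$. All limits are as a parameter $R\to\infty$, with $\gamma$ and $\eta$ fixed.

As $\alpha$ goes from $0$ to $1$, the quantity $\rho=r\,\omega(1)/\omega(\alpha)$ decreases continuously from $r(1+\gamma^2)/(2\gamma^2)$ to $r$. The first value exceeds $\gamma/(1+\gamma)$ because $r>r_+$, and the second is below $1$. We can therefore fix $\alpha\in(0,1)$ with
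\begin{equation}\label{eq:rho}
\frac\gamma{1+\gamma}<\rho<1 .
\end{equation}

\paragraph{The neurons.}
Let $S=R\big((1-\alpha)R-\gamma\alpha R^{-2}-R^{-4}\big)$, and take four types:
\[
\begin{array}{c|cccc}
\tau&1&2&3&4\\\hline
a_\tau&-1&+1&+1&-1\\
\nu_\tau&1-\alpha&1/R&1-1/R&\alpha\\
b_\tau&-R&-S&0&R^{-2}
\end{array}
\]
Direct substitution gives
\[
g_0(-1)=-R^{-4},\qquad g_0(1)=-(1-\gamma^2)\alpha R^{-2}+\gamma R^{-4}.
\]
In particular, $g_0(1)<0$ for large $R$.

\paragraph{The atoms and activation patterns.}
The atoms $u^{(1)},\dots,u^{(5)}$ are listed below. The parameter $\Lambda>1$ will be chosen later and will stay bounded. For each label, the table lists the types with $s_\tau=1$. The other types have $s_\tau=\gamma$.
\[
\begin{array}{c|c|cc|cc}
&&\multicolumn{2}{c|}{y=+1}&\multicolumn{2}{c}{y=-1}\\
l&u^{(l)}&s_\tau=1&t\text{ up to }o(1)&s_\tau=1&t\text{ up to }o(1)\\\hline
1&1&3&1/\omega(1)&4&1/\omega(\alpha)\\
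2&-R&1,2,3&1/\omega(2-\alpha)&1,2,4&1/\omega(1)\\
3&-R^3&1,2,3&1/\omega(2-\alpha)&1,2&1/\omega(1-\alpha)\\
4&-\Lambda R^4&1,2,3&(1+\Lambda)/\omega(2-\alpha)&1,2&0\\
5&-R^{-3}&2,3&1/\omega(1)&1,4&1/\omega(1)
\end{array}
\]
Set $t=0$ at $(u^{(4)},-1)$. For the other nine pairs $(u,y)$, define
\begin{equation}\label{eq:t}
t=\frac{1-y\sum_\tau\nu_\tau a_\tau s_\tau b_\tau u}{\sum_\tau\nu_\tau s_\tau^2}.
\end{equation}
Inspection of the two tables shows that every triple $(\tau,u,y)$ is of one of two kinds.
\begin{enumerate}[label=(\roman*)]
\item $|b_\tau u|\ge R$, and $s_\tau=1$ exactly when $b_\tau u>0$. This covers types $1,2$ at atoms $1$--$4$ and type $4$ at atoms $3,4$.
\item $|b_\tau u|\le1/R$, and $s_\tau=1$ exactly when $a_\tau y=1$. This covers all other cases.
\end{enumerate}
Hence the sum in the numerator of \eqref{eq:t} is $g_0(u)+O(1/R)$, which is $O(1/R)$ for $l\ne4$. For $l=4$ the sum is exactly $g_0(u^{(4)})=-\Lambda$. This gives the values of $t$ in the table. They are exact for $l=4$, and they do not depend on $\Lambda$ for $l\neq4$.

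For large $R$, the preactivation $h_\tau$ has the sign of $b_\tau u$ in case (i) and the sign of $a_\tau y$ in case (ii). The one exception is type $3$ at $(u^{(4)},-1)$, where $h_3=0$ and $a_3y=-1$. This proves (T1). Given (T1), formula \eqref{eq:t} is the equality in (T2). At $(u^{(4)},-1)$ the margin is $\Lambda>1$, so (T2) holds there too.

\paragraph{The probabilities.}
Put $\P(u=u^{(l)})=\pi_l/(Z|u^{(l)}|)$, where $\pi_1=1$, $\pi_5=R^{-4}$, and $Z$ is the normalizing constant. Then $\E u=0$ if and only if
\begin{equation}\label{eq:mean}
\pi_2+\pi_3+\pi_4+\pi_5=1 .
\end{equation}
With $\tilde\kappa=\kappa(1-\eta)/Z$, condition (T3) reads $\Phi_\tau=a_\tau b_\tau/\tilde\kappa$, where
\[
\Phi_\tau=\sum_l\pi_l\Big[(ts_\tau)\big(u^{(l)},\sign u^{(l)}\big)-r\,(ts_\tau)\big(u^{(l)},-\sign u^{(l)}\big)\Big].
\]
Types $1$ and $2$ have the same pattern except at atom $5$. Therefore
\[
\Phi_1-\Phi_2=R^{-4}(1-\gamma)\big[t(u^{(5)},-1)+r\,t(u^{(5)},1)\big]>0,
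\]
whatever the values of $\pi_2,\pi_3,\pi_4,\Lambda$. Choose $\tilde\kappa=(R+S)/(\Phi_1-\Phi_2)$, which is of order $R^6$. The equation for type $2$ then follows from the equation for type $1$.

It remains to solve \eqref{eq:mean} together with
\[
\Phi_1=R/\tilde\kappa,\qquad\Phi_3=0,\qquad\Phi_4=-R^{-2}/\tilde\kappa .
\]
These are four affine equations in $(\pi_2,\pi_3,\pi_4,\chi)$, where $\chi=\pi_4\Lambda$. Their coefficients converge as $R\to\infty$. Put $t_0=1/\omega(1)$, $t_1=1/\omega(1-\alpha)>t_0$, and
\[
X=\pi_2t_0+\pi_3t_1,\qquad Y=r(\pi_2+\pi_3+\pi_4+\chi)/\omega(2-\alpha).
\]
The limiting system consists of $\pi_2+\pi_3+\pi_4=1$ and
\begin{align*}
0=\Phi_1&=\gamma t_0-\gamma\rho t_0+X-Y,\\
0=\Phi_3&=t_0-\gamma\rho t_0+\gamma X-Y,\\
0=\Phi_4&=\gamma t_0-\rho t_0+\gamma X+(1-\gamma)\pi_2t_0-\gamma Y .
\end{align*}
Use, in order, $\Phi_4-\gamma\Phi_1=0$, $\Phi_3-\Phi_1=0$, the mean condition, and $\Phi_1=0$. They determine the unique solution:
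\begin{gather*}
\pi_2=(1+\gamma)\rho-\gamma,\qquad\pi_3=(1-\pi_2)\frac{t_0}{t_1},\qquad\pi_4=(1-\pi_2)\Big(1-\frac{t_0}{t_1}\Big),\\
1+\chi=\frac{\omega(2-\alpha)}{\omega(\alpha)}\cdot\frac{1+\gamma(1-\rho)}\rho .
\end{gather*}
By \eqref{eq:rho}, $\pi_2\in(0,1)$, so $\pi_3$ and $\pi_4$ are positive. Moreover,
\[
\chi>\frac{(1+\gamma)(1-\rho)}\rho>1-\pi_2>\pi_4 .
\]
The limiting system is nonsingular, so for large $R$ the exact system has a solution that converges to this one. In that solution all $\pi_l$ are positive, and $\Lambda=\chi/\pi_4$ is bounded and larger than $1$. Finally $Z\to1$, so $\P(u=1)\to1$. Fix $R$ large and set $\kappa=\tilde\kappa Z/(1-\eta)$.\qed

\section{Proof of Theorem~\ref{thm:benign}}\label{app:benign}

We verify the hypotheses of Proposition~\ref{prop:sign} and then control \eqref{eq:fg}. The following estimate is standard; compare \cite{BLLT20}.

\begin{lemma}\label{lem:conc}
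Let $\mathbf Z$ have $n$ rows and independent entries with mean zero, unit variance and sub-Gaussian norm at most $\sigma_z$. Let $M$ be diagonal and positive semidefinite. There is $C_0=C_0(\sigma_z)$ such that, with probability at least $1-2e^{-n}$,
\[
\|\mathbf ZM\mathbf Z^\top-\tr(M)I\|\le C_0\Big(\sqrt{n\tr(M^2)}+n\|M\|\Big).
\]
\end{lemma}
\begin{proof}
For a unit vector $p$, the form $p^\top\mathbf ZM\mathbf Z^\top p=\sum_lM_{ll}\langle p,\mathbf Z_{\cdot l}\rangle^2$ is a sum of independent variables with means $M_{ll}$ and sub-exponential norms $O(\sigma_z^2M_{ll})$. By Bernstein's inequality \cite[Theorem~2.8.1]{Ver18}, for large $C_0$ it deviates from $\tr(M)$ by more than half the stated bound with probability at most $2e^{-4n}$. Take a union bound over a $1/4$-net of the sphere of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
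\end{proof}

Use \eqref{eq:split} with $k=1$, $u=[z]_1$, $D=\tr(\Sigma_{2:d})$ and $\kappa=n\lambda_1/D$. Let $\mu=\E u_+=\E(-u)_+$. Since $\P(|u|>1/(2\beta))\ge1/2$, we have $\mu\ge\mu_0:=1/(8\beta)$. Take $\eps$ and $c$ from Proposition~\ref{prop:sign}.

By Hoeffding's and Bernstein's inequalities, the conditions on the $u_i$ in that proposition fail with probability at most $10e^{-c'n}$, where $c'=c'(\eps,\sigma_z)>0$. Let $\Xi$ have rows $\xi_i$. Apply Lemma~\ref{lem:conc} with $M=\Sigma_{2:d}$ and with $M=\Sigma_{2:d}^2$, using $\tr(M^2)\le\|M\|\tr(M)$. With (A2), this gives
\[
\|G-I\|\le C_0\big(C^{-1/2}+C^{-1}\big)\le\eps,\qquad
\|\Xi\Sigma_{2:d}\Xi^\top\|\le C_1\big(\tr(\Sigma_{2:d}^2)+n\lambda_2^2\big),
\]
where $C_1=C_1(\sigma_z)$. By (A1), all these events hold together with probability at least $1-\delta$.

Let $W$ be a KKT point. By Lemma~\ref{lem:kkt}, for a fresh $\xi$,
\[
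\E\langle v_j,\xi\rangle^2\le\frac{n\,\hE\,t_i^2}{D^2}\,\|\Xi\Sigma_{2:d}\Xi^\top\|\le\frac{C_1n^2}{\gamma^4D^2}\Big(\frac{\tr(\Sigma_{2:d}^2)}n+\lambda_2^2\Big).
\]
By Proposition~\ref{prop:sign} and \eqref{eq:fg}, the event $\sign f(x;W)\neq\sign u$ implies $c(1\wedge\kappa)|u|\le\A|\langle v_j,\xi\rangle|$. Since $u$ and $\xi$ are independent, its probability is at most
\[
\frac{\beta\,\E\,\A|\langle v_j,\xi\rangle|}{c(1\wedge\kappa)}
\le\frac{2\beta\sqrt{C_1}}{c\gamma^2}\cdot\frac{\sqrt{\tr(\Sigma_{2:d}^2)/n}+\lambda_2}{\lambda_1\wedge(D/n)} .
\]
The error bound follows from \eqref{eq:err}.

For the last claim, invertibility of $G$ gives a vector $\bar w$ with $y_i\langle\bar w,x_i\rangle=1$ for all $i$. Let $V$ have rows $a_j\bar w$. Along gradient flow,
\[
\langle\dot W,V\rangle\ge\gamma\sqrt m\sum_i|\ell'(y_if(x_i;W))|.
\]
While $\cL\ge\ell(0)$, some example has loss at least $\ell(0)/n$, so $\|\dot W\|_F$ is bounded away from zero. Since $\frac d{dt}\cL=-\|\dot W\|_F^2$, the loss falls below $\ell(0)$ in finite time. Theorem~\ref{thm:gf} now applies.\qed

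\section{Proofs for one strong coordinate}\label{app:one}

We show that a template yields an exact local minimizer on a finite sample, and that this minimizer attracts gradient flow. We use four facts about $\Psp$, here and in Appendix~\ref{app:two}.
\begin{enumerate}[label=(F\arabic*)]
\item With probability tending to one, $\|G-I\|=O(\sqrt{n/D})$. This is Lemma~\ref{lem:conc}.
\item The empirical frequency of each of the finitely many values of $(u,y)$ converges to its probability, which is positive.
\item Given $\Delta\in\R^n$, the shortest $v$ with $\langle v,\xi_i\rangle=\Delta_i$ for all $i$ satisfies $\frac Dn\|v\|^2=\Delta^\top G^{-1}\Delta/n$.
\item On a test point, $\E|f(x;W)-g(u)|\le\A\|v_j\|\le\sqrt{2nN(W)/D}$. This follows from \eqref{eq:N} and \eqref{eq:fg}.
\end{enumerate}

\subsection{From templates to local minimizers}

\begin{lemma}\label{lem:transfer}
Fix a template for $(u,\eta,\kappa)$ and a number $\eps'>0$. There is $m_0$ such that the following holds for $\Psp(u,\kappa)$ with probability tending to one, as $n\to\infty$ with $d/n^2\to\infty$ and $m\ge m_0$. Problem \eqref{eq:mm} has a strict local minimizer $W^*$ that is an isolated KKT point, with $N(W^*)=O(1)$ and $|g(1)-g_0(1)|\le\eps'$.
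\end{lemma}
\begin{proof}
Assign the neurons to types of the matching sign, with masses $\hat\nu_\tau=\nu_\tau+O(1/m)$. Define a \emph{restricted problem} by modifying \eqref{eq:mm}: whenever $a_jy_i=1$, replace $\phi(h_{ij})$ in the $i$-th constraint by $s\,h_{ij}$, where $s$ is the template's value for the type of $j$ at $(u_i,y_i)$. Each margin is now a concave, positively homogeneous function of $W$. The problem is feasible because $G$ is invertible, so it has a unique minimizer $W^*$.

Use the variables $\theta=(b_j,h_{ij})_{i,j}$. The feasible set is convex and does not depend on $G$. By (F3), the objective is the positive definite quadratic form
\[
N_G(\theta)=\A\Big[\frac{b_j^2}\kappa+\frac1n\Delta_j^\top G^{-1}\Delta_j\Big],\qquad[\Delta_j]_i=h_{ij}-b_ju_i .
\]
Let $\theta_G$ and $\theta_I$ minimize $N_G$ and $N_I$ over this set. By uniqueness and symmetry, neurons of the same type coincide in each minimizer. In $\theta_I$, moreover, $h_{ij}$ depends on $i$ only through $(u_i,y_i)$.

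\emph{Comparing $\theta_I$ with the template.} The point $\theta_I$ solves a problem of fixed dimension, namely to minimize
\[
\sum_\tau\hat\nu_\tau\big(b_\tau^2/\kappa+\hE(h_\tau-b_\tau u)^2\big)
\]
under the restricted constraints. Consider the same problem with $(\nu,\E)$ in place of $(\hat\nu,\hE)$. By (T1)--(T3), the template's slopes and preactivations $\theta_0$ satisfy its KKT conditions, with multipliers $2t(u,y)\P(u,y)$. So $\theta_0$ is its unique minimizer. As $(\hat\nu,\hE)\to(\nu,\E)$, homogeneity shows that $(1+o(1))\theta_0$ is feasible for the perturbed problem. Hence $\theta_I$ stays bounded, and each of its limit points is feasible and optimal for the limiting problem. Thus $\theta_I\to\theta_0$. By (F2), a large $m_0$ puts $\theta_I$ within any prescribed distance of $\theta_0$, with probability tending to one.

\emph{Comparing $\theta_G$ with $\theta_I$.} Let $B_G$ and $B_I$ be the associated bilinear forms, and put $\vartheta=\theta_I-\theta_G$. Optimality gives $B_G(\theta_G,\vartheta)\ge0\ge B_I(\theta_I,\vartheta)$. Therefore
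\[
N_G(\vartheta)\le B_G(\theta_I,\vartheta)-B_I(\theta_I,\vartheta)\le\|G^{-1}-I\|\sqrt{N_I(\theta_I)N_I(\vartheta)} .
\]
By (F1), $N_I(\vartheta)=O(n/D)$. Each type has mass bounded away from zero, and each example has weight $1/n$. So every coordinate of $\vartheta$ is $O(n/\sqrt D)=o(1)$.

The slopes and preactivations of $W^*$ are thus as close as we wish to those of the template. This gives the claims about $N(W^*)$ and $g(1)$. By (T1), each $h_{ij}$ with $a_jy_i=1$ is nonzero and has its prescribed sign. Consequently the restricted problem coincides with \eqref{eq:mm} in a neighborhood of $W^*$, and $W^*$ is a strict local minimizer of \eqref{eq:mm}. The restricted problem is convex and $2W^*$ is strictly feasible, so its KKT conditions are necessary and sufficient. Hence $W^*$ is the only KKT point in that neighborhood.
\end{proof}

\begin{lemma}\label{lem:basin}
\begin{enumerate}[label=(\roman*)]
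\item If $W^*$ is a strict local minimizer of \eqref{eq:mm} and an isolated KKT point, then gradient flow converges in direction to $W^*$ from a nonempty open set.
\item If \eqref{eq:mm} is feasible and $c>0$, then from a nonempty open set gradient flow converges in direction to a KKT point whose objective is within a factor $1+c$ of the optimum.
\end{enumerate}
\end{lemma}
\begin{proof}
This is the usual trapping argument based on the smoothed margin of \cite{LL20}. Let
\[
M(W)=\frac{\min_iy_if(x_i;W)}{\|W\|_F},\qquad\tilde M(W)=\frac{\ell^{-1}(\cL(W))}{\|W\|_F}.
\]
The loss $\cL$ lies between its largest term and $n$ times that term. So $\tilde M\le M$, and $\tilde M(sW)\to M(W)$ as $s\to\infty$ whenever $M(W)>0$. Also, $\tilde M>0$ is equivalent to $\cL<\ell(0)$. Every KKT point has smallest margin exactly $1$, since otherwise all multipliers vanish and $W=0$. Hence $M=1/\|W\|_F$ at KKT points.

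For (i), choose a small closed spherical cap around $W^*/\|W^*\|_F$ in which this direction is the only maximizer of $M$ and the only KKT direction. Pick $M_0\in(0,M(W^*))$ larger than every value of $M$ on the boundary of the cap. The points with direction inside the cap and $\tilde M>M_0$ form a nonempty open set. By Theorem~\ref{thm:gf}, a trajectory started there keeps $M>M_0$. Its direction cannot leave the cap, so it converges to that of $W^*$.

For (ii), start from any point with $\tilde M>(1+c)^{-1/2}\max M$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:one} and Corollary~\ref{cor:sg3}}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take the template of Proposition~\ref{prop:template} with $\P(u=1)\ge1-\eps/2$. Apply Lemma~\ref{lem:transfer} with $\eps'=|g_0(1)|/2$, so that $g(1)\le g_0(1)/2<0$. By (F4) and Markov's inequality,
\[
\P\big(u=1,\ f(x;W^*)<0\big)\ge1-\eps/2-o(1).
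\]
The theorem follows from \eqref{eq:err} and Lemma~\ref{lem:basin}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sg3}]
The condition $r>r_+$ is equivalent to $\eta>2\gamma^2/(\gamma^{-1}+1+\gamma+3\gamma^2)$. The denominator is convex, with minimum $17/4$ at $\gamma=1/2$. Since $8/17<0.49$, Theorem~\ref{thm:one} applies with $\eta=0.49\gamma^2$. Take $\eps<1-2\eta$ and $d=n^3$, so that $\lambda_1=\Theta(n^2)$. Then $\tr(\Sigma_{2:d}^2)/\lambda_1^2\to0$, and the stable rank of $\Sigma_{2:d}$ is $d-1$. The left side of \eqref{eq:sg3} is $\Theta(n)$ for $\Sigma$ and $\Theta(n^{3/2})$ for $\Sigma_{2:d}$. Either modified statement would therefore give $\err(W^*)\to\eta$, a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:two} and Proposition~\ref{prop:linear}}\label{app:two}

We reduce \eqref{eq:mm} to a problem over the slopes alone. We then bound its optimum with an explicit network, and show that every network matching this bound has the wrong sign on most inputs. In this appendix $u_1,u_2$ denote the coordinates of $u$, and $b_{j1},b_{j2}$ those of $b_j$. Let
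\[
L(z)=(1-\eta)(1-z)_+^2+\eta(1+z)_+^2,\qquad z^*=1-2\eta,\qquad t_0=\frac1{1+\gamma^2}.
\]
The function $L$ is continuously differentiable, $2\eta\le L''\le2$ almost everywhere, and $L'(z^*)=0$. Hence
\begin{equation}\label{eq:L}
L(z)\ge L(z^*)+\eta(z-z^*)^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Step 1: reduction to the slopes.}
For $b=(b_j)_{j\le m}$, define
\begin{align*}
\Psi(b;u,y)&=\min\big\{\A\,\Delta_j^2:\ \Delta\in\R^m,\ y\,\A[a_j\phi(\langle b_j,u\rangle+\Delta_j)]\ge1\big\},\\
J(b)&=\A\big[b_{j1}^2/\kappa_1+b_{j2}^2/\kappa_2\big]+\E\,\Psi(b;u,y).
\end{align*}
Cauchy--Schwarz and the choice $\Delta_j=a_jy(1-yg(u))_+/(2\gamma)$ give, respectively, the two bounds
\begin{equation}\label{eq:Psi}
\tfrac12(1-yg(u))_+^2\le\Psi(b;u,y)\le\tfrac1{2\gamma^2}(1-yg(u))_+^2 .
\end{equation}
In particular, $\inf J\le J(0)\le1/(2\gamma^2)$.

Fix the law of $u$. By (F1)--(F3), the least value of $N(W)$ over feasible $W$ with slopes $b$ equals $J(b)$ up to a factor that tends to $1$ in probability. This factor is uniform in $b$, $m$ and $\kappa_1$, because replacing $G^{-1}$ by $I$ and frequencies by probabilities changes each nonnegative term multiplicatively. So for each $R$ there is $c>0$ such that, with probability tending to one, every feasible $W$ within a factor $1+c$ of the optimum has $N(W)=O(1)$ and
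\begin{equation}\label{eq:near}
J(b)\le\inf J+1/R .
\end{equation}

\paragraph{Step 2: the distribution.}
We may assume $\eps<1$. Put $p=\eps/8$, and for large $R$ put $\zeta=R^{-2}$, $\kappa_2=R^2$ and $\kappa_0=R^6$. Let $u_1$ be symmetric and independent of $u_2$, with
\[
|u_1|=\begin{cases}1&\text{w.p. }p,\\R&\text{w.p. }R^{-1/2},\\\zeta&\text{otherwise,}\end{cases}
\qquad
u_2=\begin{cases}1&\text{w.p. }p,\\2R&\text{w.p. }R^{-1/2},\\-2R&\text{w.p. }p',\\-\zeta&\text{otherwise.}\end{cases}
\]
Here $p'=(1+o(1))R^{-1/2}$ is chosen so that $\E u_2=0$. In Steps 2--4, asymptotic notation refers to $R\to\infty$ and is uniform over $m\ge R$ and $\kappa_1\ge\kappa_0$. Define the events
\[
U_1=\{|u_1|\le1,\ u_2=1\},\qquad U_0=\{|u_1|\le1,\ u_2=-\zeta\}.
\]
The remaining atoms have total probability $O(R^{-1/2})$. Let $J_0=\frac12L(z^*)\P(U_1)+t_0\P(U_0)$.

\paragraph{Step 3: $\inf J\le J_0+o(1)$.}
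Let $H(s,s')=|s-s'/2|-2|s-s'|+|s-3s'/2|$. This function vanishes unless $s/s'\in(1/2,3/2)$, and it satisfies $H(1,1)=1$ and $0\le H\le|s'|$. Put
\[
g^*(u)=z^*\big[H(u_1,u_2)-H(-u_1,u_2)+H(u_1/\zeta,u_2)-H(-u_1/\zeta,u_2)\big].
\]
Checking the nine possible pairs $(|u_1|,|u_2|)$ shows that $g^*=z^*\sign(u_1)$ on $U_1$, that $|g^*|\le\zeta$ on $U_0$, and that $g^*=0$ at all other atoms.

Since $|h|=(\phi(h)+\phi(-h))/(1-\gamma)$, the function $g^*$ is a combination of $24$ leaky units, $12$ of each sign. Realize each unit with $\lceil m/R\rceil$ identical neurons. These have mass $\Theta(1/R)$, with $b_{j1}=O(R^3)$ and $b_{j2}=O(R)$. Give all remaining neurons the slope $(0,2)$. The remaining neurons have the same mass $\nu=1-O(1/R)$ for each sign, so they cancel and $g=g^*$. The first term of $J$ is $O(1/R)$.

To bound $\Psi$ on $U_0\cup U_1$, we perturb only the remaining neurons.
\begin{itemize}
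\item On $U_1$ their preactivations equal $2$. Take $\Delta_j=a_jy(1-yg^*)/(2\nu)$. Then $|\Delta_j|\le2$, so the preactivations stay nonnegative and the margin is $1$. Thus $\E[\Psi\mid u]\le L(z^*)/(2\nu)$.
\item On $U_0$ their preactivations equal $-2\zeta$. Take $\Delta_j=t$ if $a_jy=1$, and $\Delta_j=-\gamma t$ otherwise. The margin is $\nu(1+\gamma^2)t-O(\zeta)$, so some $t=t_0+o(1)$ is feasible. Thus $\Psi\le t_0+o(1)$.
\end{itemize}
At the other atoms, $\Psi\le1/(2\gamma^2)$ by \eqref{eq:Psi}. Altogether, $\inf J\le J_0+o(1)$.

\paragraph{Step 4: near-minimizers have the wrong sign.}
Let $b$ satisfy \eqref{eq:near}. Each atom $(\pm R,\pm2R)$ has probability $\Omega(1/R)$, and \eqref{eq:Psi} gives $\E[\Psi\mid u]\ge\eta g(u)^2/2$. Since $J(b)=O(1)$ and $g$ is homogeneous, $g(\pm1,\pm2)=O(R^{-1/2})$ for all four choices of signs. The odd part of $g$ is linear:
\begin{equation}\label{eq:odd}
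g(u)-g(-u)=\langle\bar b,u\rangle,\qquad\bar b=(1+\gamma)\A[a_jb_j].
\end{equation}
Evaluating at $(1,2)$ and $(1,-2)$ shows that $\bar b=o(1)$.

Next we bound the cost of $U_0$ from below. Write $\phi(h)=\frac{1+\gamma}2h+\frac{1-\gamma}2|h|$. For all real $h,s,s'$,
\begin{equation}\label{eq:pair}
\big|\phi(h+s)-\phi(-h+s')-(1+\gamma)h\big|\le\tfrac{1+\gamma}2|s-s'|+\tfrac{1-\gamma}2|s+s'|\le\sqrt{(1+\gamma^2)(s^2+s'^2)} .
\end{equation}
Within $U_0$, pair the outcome $((u_1,-\zeta),y)$ with $((-u_1,-\zeta),-y)$. The two have equal probability. Let $\Delta$ and $\Delta'$ attain their values $\Psi$ and $\Psi'$, and put $s_j=\Delta_j-\zeta b_{j2}$ and $s_j'=\Delta_j'-\zeta b_{j2}$. Add the two margin constraints, apply \eqref{eq:pair} with $h=b_{j1}u_1$, and use Cauchy--Schwarz:
\[
2\le\|\bar b\|+\sqrt{2(1+\gamma^2)\,\A[s_j^2+s_j'^2]} .
\]
So $\A[s_j^2+s_j'^2]\ge2t_0-o(1)$. Since $\zeta^2\A\,b_{j2}^2\le\zeta^2\kappa_2J(b)=o(1)$, the triangle inequality gives $\Psi+\Psi'\ge2t_0-o(1)$. Hence $U_0$ contributes at least $t_0\P(U_0)-o(1)$ to $J(b)$.

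On $U_1$, \eqref{eq:Psi} gives $\E[\Psi\mid u]\ge\frac12L(\sign(u_1)g(u))$. Each of the atoms $(\pm1,1)$ has probability $p^2/2$. By \eqref{eq:L},
\[
J(b)\ge J_0-o(1)+\frac{\eta p^2}4\Big[(g(1,1)-z^*)^2+(g(-1,1)+z^*)^2\Big].
\]
Comparing with Step 3 gives $g(\pm1,1)=\pm z^*+o(1)$. Now \eqref{eq:odd} and $\bar b=o(1)$ yield
\[
g(\pm1,-1)=g(\mp1,1)+o(1)=\mp z^*+o(1).
\]

\paragraph{Step 5: conclusion.}
Fix $R$ large, and put $m_0=R$. At both atoms $(\pm\zeta,-\zeta)$ we then have $\sign(u_1)g(u)\le-\zeta z^*/2$. Their total probability tends to $(1-p)^2$ as $R\to\infty$, so we may assume it is at least $1-\eps/2$. Now let $n\to\infty$ and $d/n\to\infty$. Step 1, (F4) and \eqref{eq:err} give the error bound. Lemma~\ref{lem:basin}(ii) gives the claim about gradient flow.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}

The data are linearly separable whenever $G$ is invertible. Write a linear predictor as $\langle b,u\rangle+\langle v,\xi\rangle$, and let
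\[
J_{\rm lin}(b)=\sum_{l\le k}b_l^2/\kappa_l+\E\,L\big(\sign(u_1)\langle b,u\rangle\big).
\]
As in Step 1, (F1)--(F3) show that the max-margin predictor has $J_{\rm lin}(b)\le\min J_{\rm lin}+o(1)$ and $\|v\|^2=O(n/D)$, with probability tending to one. The function $J_{\rm lin}$ is strongly convex, with modulus at least $2\eta\min_l\E u_l^2$. So $b-b^*\to0$ in probability, where $b^*$ is its minimizer.

If $k=2$, Jensen's inequality conditional on $u_1$ gives $b_2^*=0$, because $u_2$ is centered and independent of $u_1$. Since $L'(0)=-2z^*$ and $0\le L''\le2$, the first-order condition in $b_1$ gives
\[
b_1^*\ge\frac{z^*\,\E|u_1|}{1/\kappa_1+\E u_1^2}.
\]
This is bounded away from zero, and so is $|u_1|$. As $\langle v,\xi\rangle\to0$ in probability, the predictor has the sign of $u_1$ with probability tending to one. The claim follows from \eqref{eq:err}.\qed

\end{document}
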